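\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cX}{\mathcal X}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\RR}{\mathbb R}
\newcommand{\VV}{\mathbb V}\newcommand{\MM}{\mathbb M}
\newcommand{\bphi}{\boldsymbol\phi}\newcommand{\bpsi}{\boldsymbol\psi}\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bSigma}{\boldsymbol\Sigma}\newcommand{\bLambda}{\boldsymbol\Lambda}
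\newcommand{\Jb}{\mathbf J}\newcommand{\vb}{\mathbf v}\newcommand{\ub}{\mathbf u}\newcommand{\zb}{\mathbf z}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\KL}{KL}

\title{Optimally Designed Data for Off-Policy Evaluation\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many transitions off-policy evaluation (OPE) needs when the data are collected in the best possible way, but before the target policy is known. In a tabular Markov decision process (MDP) with $d$ state-action pairs and horizon $H$, error $\varepsilon$ costs $dH^3/\varepsilon^2$ transitions. For linear MDPs of dimension $d$ the known guarantee is $dH^4/\varepsilon^2$. We prove that with $S$ states, and for $\varepsilon$ below an explicit threshold, the minimax sample complexity is $\Theta(dH^3\min\{S,\sqrt H\}/\varepsilon^2)$. The horizon exponent is therefore $7/2$. The upper bound rests on a new theorem of Kiefer--Wolfowitz type: a single design controls the noise of every value function through its fourth moment, and no lower moment can be controlled. We also show that variance-weighted regression remains at $dH^4/\varepsilon^2$ for every data distribution, and that every method does once $S\ge d^2H^5/\varepsilon^2$; these two results hold for $d\gtrsim\log H$.
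\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) separates the collection of data from their use. Its most basic task is \emph{off-policy evaluation} (OPE), the estimation of the value of a target policy from data gathered without that policy. Much of the appeal of OPE is that one dataset can serve for any policy proposed later. Its theory should therefore say what a good dataset is, and how much the best one can deliver.

For tabular MDPs the answer is simple. Sampling all $d$ state-action pairs equally often, one can evaluate any policy to error $\varepsilon$ from about $dH^3/\varepsilon^2$ transitions \citep{azar2013,yin2020}. The exponent $3$ comes from the law of total variance: the value function has range $H$, but its one-step variance along the target policy is on average of order at most $H$, not $H^2$. For linear MDPs \citep{yang2019,jin2020}, Fitted Q-Iteration (\texttt{FQI-OPE}) \citep{duan2020} on a G-optimal design \citep{kw1960} needs $dH^4/\varepsilon^2$ transitions. \citet{min2021} traced the loss to the neglect of variance information. Their algorithm \texttt{VA-OPE} weights the regression by inverse variances, and its error is governed by a variance-aware measure of coverage. They also noted that the law of total variance is not readily available offline. Indeed, their measure depends on the variances at the \emph{sampled} pairs, about which that law says nothing.

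This leaves a basic question. \emph{Is there a dataset whose variance-aware coverage is good for all target policies at once, and if not, what is the best that any dataset and any estimator can do?} We answer it for time-inhomogeneous linear MDPs with $S$ states. The data collector may query any transitions, adaptively, and is denied only the identity of the target policy. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We determine the minimax sample complexity up to universal constants when $\varepsilon$ is below an explicit threshold. It is $dH^3\min\{S,\sqrt H\}/\varepsilon^2$, which is $dH^{7/2}/\varepsilon^2$ for $S\ge\sqrt H$. So the tabular rate is out of reach for every way of collecting data, and the known linear rate can be improved by $\sqrt H$. The matching algorithm, \texttt{UD-OPE} (Universal-Design Off-Policy Evaluation), uses two rounds of sampling and needs no coverage assumption.
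\item We prove a design theorem behind this rate. The Kiefer--Wolfowitz theorem bounds the prediction variance by $d$ times the squared $L^\infty$ norm of the noise. We replace $L^\infty$ by $L^4$ under the transition of the pair being predicted, for all value functions simultaneously and with the same constant $d$. Neither the constant nor the exponent $4$ can be lowered.
\item We show that variance information alone does not give this gain. On one linear MDP with fewer than $2d$ states, every data distribution leaves variance-weighted regression at $dH^4/\varepsilon^2$ for some target policy. We also show that a restriction on $S$ is unavoidable: for $S\ge d^2H^5/\varepsilon^2$, every method needs $dH^4/\varepsilon^2$ transitions. Both results assume $d\gtrsim\log H$.
\end{itemize}

\noindent\textbf{Notation.} Vectors and matrices are in boldface, $[n]=\{1,\dots,n\}$, and logarithms are natural. For $\mathbf A\succeq0$ we put $\|\vb\|_{\mathbf A^{-1}}^2=\sup_{\zb}\langle\vb,\zb\rangle^2/\zb^\top\mathbf A\zb$, which equals $\vb^\top\mathbf A^{-1}\vb$ if $\mathbf A$ is invertible. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout,
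\[
\Gamma=\min\{S,\sqrt H\}.
\]

\section{Preliminaries}
\subsection{Markov Decision Processes}

An episodic MDP has a state space $\cS$ with $S$ elements, a finite action space $\cA$ of arbitrary size, a horizon $H$, an initial distribution $\xi_1$, rewards $r_h:\cS\times\cA\to[0,1]$ and transition kernels $\PP_h$. We write $x=(s,a)$ for an element of $\cX=\cS\times\cA$ and $y$ for a next state. For $g:\cS\to\RR$, let $[\PP_hg](x)$, $[\VV_hg](x)$ and $[\MM_hg](x)$ be the mean, the variance and the fourth central moment of $g(y)$ under $y\sim\PP_h(\cdot|x)$. The value functions of a Markov policy $\pi$ satisfy $V^\pi_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
V_h^\pi(s)=\sum_a\pi_h(a|s)\big(r_h(s,a)+[\PP_hV^\pi_{h+1}](s,a)\big).
\end{equation}
The quantity to be estimated is $v_1^\pi=\EE_{s\sim\xi_1}V_1^\pi(s)$.

\begin{assumption}[Linear MDP]\label{ass:linear}
There are a known map $\bphi:\cX\to\RR^d$ and unknown vectors $\bmu_h(y)\in\RR^d$ such that $\PP_h(y|x)=\langle\bphi(x),\bmu_h(y)\rangle$ for all $h,x,y$.
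\end{assumption}

We take $\xi_1$ and the rewards as known, which isolates the transition noise. Our upper bounds allow arbitrary rewards in $[0,1]$, and our lower bounds use rewards that are linear in $\bphi$. Nothing depends on the choice of coordinates, so we impose no norm conditions. For the upper bounds we may assume that the features span $\RR^d$.

A \emph{design} is a probability distribution on $\cX$. We fix a G-optimal design $\nu_0$ (Theorem~\ref{thm:kw}). It has at most $d^2$ support points and satisfies
\begin{equation}\label{eq:gopt}
\|\bphi(x)\|^2_{\bSigma_0^{-1}}\le d\quad\text{for all }x,\qquad\text{where }\bSigma_0=\sum_x\nu_0(x)\bphi(x)\bphi(x)^\top .
\end{equation}

\subsection{Off-policy Evaluation}

An MDP and a target policy $\pi$ are fixed in advance. A \emph{procedure} first makes at most $N$ queries. Each query is a pair $(h,x)$, may depend on all earlier answers, and returns a fresh draw $y\sim\PP_h(\cdot|x)$. Only then is $\pi$ revealed, and the procedure outputs an estimate $\hat v_1^\pi$.

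\begin{definition}
$N^*(d,S,H,\varepsilon)$ is the least $N$ such that, for every choice of $\cA,\bphi,r,\xi_1$, some procedure with $N$ queries has $|\hat v_1^\pi-v_1^\pi|\le\varepsilon$ with probability at least $2/3$, for all kernels satisfying Assumption~\ref{ass:linear} and all $\pi$.
\end{definition}

Trajectories of any behavior policy can be simulated by queries, so lower bounds on $N^*$ apply to all of them. If $\pi$ were known in advance, Monte Carlo rollouts would need only $O(H^3/\varepsilon^2)$ queries.

\section{Algorithm}
\subsection{Regression-Based Value Function Estimation}

Suppose $K_h$ transitions are drawn from a design $\nu_h$ at stage $h$. Both \texttt{FQI-OPE} and \texttt{VA-OPE} regress the scalar $V_{h+1}(y)$ on $\bphi(x)$. The second uses weights $\sigma_h(x)^{-2}$, where $\sigma_h^2$ is a positive upper bound on $\VV_hV^\pi_{h+1}$. Its error is governed by
\begin{equation}\label{eq:va}
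\mathcal V^\pi=\sum_{h=1}^H\frac{\|\vb_h^\pi\|^2_{\bLambda_h^{-1}}}{K_h},\qquad
\vb_h^\pi=\EE_\pi[\bphi(x_h)],\qquad
\bLambda_h=\sum_x\nu_h(x)\frac{\bphi(x)\bphi(x)^\top}{\sigma_h(x)^2}.
\end{equation}
For $K_h=K$, the leading term of the bound in \citep{min2021} is at least $\sqrt{\mathcal V^\pi}$. With exact variances as weights, the $h$-th summand is the Gauss--Markov variance, so no other weighting of this regression does better.

For a single $\pi$, one can make $\mathcal V^\pi$ small by sampling where $V^\pi_{h+1}$ has low variance. Different policies, however, ask for different and incompatible designs (Theorem~\ref{thm:limits}(a)). We therefore regress something else. Assumption~\ref{ass:linear} gives a linear model for the indicator of \emph{each} next state $y$. Its noise variance is at most $\PP_h(y|x)$, which does not involve the policy.

\subsection{The Proposed Algorithm}

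All stages are treated alike, and we drop the index $h$.

\paragraph{Pilot weights.} Query each $x$ exactly $\lceil n_0\nu_0(x)\rceil$ times, and let $\bar\PP(\cdot|x)$ be the empirical law of the answers. For a parameter $\eta\in(0,1]$, set
\begin{equation}\label{eq:pilot}
\begin{gathered}
\tilde\PP(y|x)=\bphi(x)^\top\bSigma_0^{-1}\sum_{x'}\nu_0(x')\bphi(x')\bar\PP(y|x'),\qquad
\rho(y)=\frac1{2S}+\frac12\sum_{x'}\nu_0(x')\bar\PP(y|x'),\\
w(x,y)=\max\{\tilde\PP(y|x),0\}+\eta\rho(y)/2 .
\end{gathered}
\end{equation}
Here $\rho$ is a probability vector, and $w$ serves as an upper envelope of $\PP$.

\paragraph{Universal design.} For a design $\nu$ whose support spans $\RR^d$, define the information matrix and the leverage for next state $y$ by
\begin{equation}\label{eq:lev}
\Jb_\nu(y)=\sum_x\nu(x)\frac{\bphi(x)\bphi(x)^\top}{w(x,y)},\qquad
\ell_\nu(x,y)=\frac{\bphi(x)^\top\Jb_\nu(y)^{-1}\bphi(x)}{w(x,y)} .
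\end{equation}
Let $\nu_A$ and $\nu_D$ solve the convex programs
\begin{equation}\label{eq:programs}
\min_\nu\ \sum_y\tr\big(\bSigma_0\Jb_\nu(y)^{-1}\big)\qquad\text{and}\qquad
\min_\nu\ -\sum_y\rho(y)\log\det\Jb_\nu(y),
\end{equation}
respectively, and put $\nu=(\nu_A+\nu_D)/2$. By Carath\'eodory's theorem we may replace $\nu$ by a design that has the same matrices $\Jb_\nu(y)$ and at most $Sd^2+1$ support points.

\paragraph{Final estimator.} Query each $x$ a further $\lceil K\nu(x)\rceil$ times, and let $\check\PP(\cdot|x)$ be the empirical law of the new answers. Run one weighted regression per next state, and correct the row sums with $q(y|x)=w(x,y)/\sum_{y'}w(x,y')$:
\begin{equation}\label{eq:est}
\begin{gathered}
\hat\bmu(y)=\Jb_\nu(y)^{-1}\sum_x\nu(x)\frac{\bphi(x)\check\PP(y|x)}{w(x,y)},\\
\hat\PP(y|x)=\langle\bphi(x),\hat\bmu(y)\rangle+\Big(1-\sum_{y'}\langle\bphi(x),\hat\bmu(y')\rangle\Big)q(y|x).
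\end{gathered}
\end{equation}
The entries of $\hat\PP$ may be negative, and we do not clip them.

\begin{algorithm}[t]
\caption{Universal-Design Off-Policy Evaluation (\texttt{UD-OPE})}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $\eta\in(0,1]$, $\delta\in(0,1)$. Set $n_0=\lceil32d^2S\eta^{-2}\log(4dSH/\delta)\rceil$.
\STATE \textbf{Round 1:} for each $h$, sample according to $\nu_0$ and form $\rho_h,w_h$ by \eqref{eq:pilot}.
\STATE \textbf{Round 2:} for each $h$, compute $\nu_h$ from \eqref{eq:programs}, sample according to it, and form $\hat\PP_h$ by \eqref{eq:est}.
\STATE Receive $\pi$. Compute $\hat V_H^\pi,\dots,\hat V_1^\pi$ by \eqref{eq:bellman} with $\hat\PP_h$ in place of $\PP_h$.
\STATE \textbf{Output:} $\hat v_1^\pi=\EE_{s\sim\xi_1}\hat V_1^\pi(s)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\subsection{OPE Error Bound}

Our first result is the design theorem, proved in Appendix~\ref{app:design}.

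\begin{theorem}[Universal design]\label{thm:design}
Let $w:\cX\times\cS\to(0,\infty)$ satisfy $\sum_yw(x,y)\le W$ for all $x$. Then the first program in \eqref{eq:programs} has a minimizer $\nu_A$, and
\[
\sum_yw(x,y)\,\ell_{\nu_A}(x,y)^2\le Wd^2\qquad\text{for every }x\in\cX .
\]
In particular, if $w(x,y)=\PP(y|x)>0$, then for every $x$ and every $f:\cS\to\RR$,
\begin{equation}\label{eq:L4}
\sum_yf(y)^2\,\bphi(x)^\top\Jb_{\nu_A}(y)^{-1}\bphi(x)\ \le\ d\,\Big(\sum_y\PP(y|x)f(y)^4\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}
The left side of \eqref{eq:L4}, divided by $K$, bounds the variance of the estimate $\sum_yf(y)\langle\bphi(x),\hat\bmu(y)\rangle$ of $[\PP f](x)$. The right side is $d\|f\|_{L^4}^2$. Ordinary least squares on $\nu_0$ gives $d\|f\|^2_{L^\infty}$, and uniform sampling of a tabular MDP gives $d\|f\|^2_{L^2}$. These three norms correspond to the horizon exponents $7/2$, $4$ and $3$. Remark~\ref{rem:sharp} shows that \eqref{eq:L4} is sharp.
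\end{remark}

The resulting error bound involves only moments along the \emph{target} policy. Define
\[
T_t^\pi(x)=\min\Big\{\sqrt{[\MM_tV^\pi_{t+1}](x)},\ S\,[\VV_tV^\pi_{t+1}](x)\Big\},\qquad
\mathcal T^\pi=\max_{h,s}\ \EE_\pi\Big[\sum_{t=h}^HT^\pi_t(x_t)\,\Big|\,s_h=s\Big].
\]

\begin{theorem}\label{thm:upper}
Let $K\ge64dH$. Algorithm~\ref{alg} makes at most $H(K+n_0+(S+1)d^2+1)$ queries. Under Assumption~\ref{ass:linear}, with probability at least $1-\delta$ over Round~1, the following holds for every policy $\pi$ and all rewards in $[0,1]$. Conditionally on Round~1, $\hat v_1^\pi$ is unbiased and
\[
\EE\big(\hat v_1^\pi-v_1^\pi\big)^2\le\frac{48d}K\big(\mathcal T^\pi+\eta H^3\big).
\]
Moreover, $\mathcal T^\pi\le\Gamma H^2/2$.
\end{theorem}

\subsection{Lower Bounds and the Minimax Rate}

No data collector can improve on this, even one that is given a short list of candidate targets.

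\begin{theorem}\label{thm:lower}
Let $d\ge8$, $S\ge9$, $H\ge64$, $m\ge8$ and $0<\varepsilon\le H/60$. There are a feature map, linear rewards, and a set $\Pi$ of at most $m$ deterministic policies with the following property. If a procedure knows $\Pi$ and has error at most $\varepsilon$ with probability at least $2/3$, for every linear kernel and every $\pi\in\Pi$, then
\[
N\ge c\,\min\{m,\,d\Gamma\}\,H^3/\varepsilon^2 .
\]
\end{theorem}

The two bounds combine into our main result.

\begin{theorem}[Minimax rate]\label{thm:main}
For $d\ge8$, $S\ge9$, $H\ge64$ and $0<\varepsilon\le H/60$,
\[
c\,\frac{d\,\Gamma H^3}{\varepsilon^2}\ \le\ N^*(d,S,H,\varepsilon)\ \le\ C\,\frac{d\,\Gamma H^3}{\varepsilon^2}+C\,\frac{d^2SH^3\log(dSH)}{\Gamma^2}.
\]
Hence $N^*=\Theta(d\Gamma H^3/\varepsilon^2)$ whenever $\varepsilon^2\le\Gamma^3/(dS\log(dSH))$. In particular,
\[
N^*=\Theta\Big(\frac{dH^{7/2}}{\varepsilon^2}\Big)\qquad\text{if}\qquad\sqrt H\le S\le\frac{H^{3/2}}{d\,\varepsilon^2\log(dSH)} .
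\]
\end{theorem}

\begin{corollary}[Multiple policies]\label{cor:multi}
In the range where Theorem~\ref{thm:main} is tight, suppose $m\ge8$ policies are given in advance and all must be evaluated to error $\varepsilon$ with probability $2/3$. The minimax number of queries is $\min\{m,d\Gamma\}H^3/\varepsilon^2$, up to a factor $O(\log m)$.
\end{corollary}

The last theorem shows that the gain over $H^4$ requires both an estimator that goes beyond variances and a state space that is not too large.

\begin{theorem}\label{thm:limits}
Let $H\ge8$ and $d\ge24\log H+2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is a linear MDP with $2d-3$ states such that, for all designs $\nu_1,\dots,\nu_H$ and all sample sizes with $\sum_hK_h=N$, some deterministic policy has $\mathcal V^\pi\ge c\,dH^4/N$. This holds for every choice of positive $\sigma_h^2\ge\VV_hV^\pi_{h+1}$ in \eqref{eq:va}.
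\item If $0<\varepsilon\le H/60$ and $S\ge d^2H^5/\varepsilon^2$, then $c\,dH^4/\varepsilon^2\le N^*\le C(dH^4/\varepsilon^2+d^2H)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $d=\Theta(\log H)$ in part (a). On that MDP, Theorem~\ref{thm:upper} evaluates any policy from $H^3(\varepsilon^{-2}+1)\,\mathrm{polylog}(H)$ queries. Variance-weighted regression needs order $H^4/\varepsilon^2$ to bring $\mathcal V^\pi$ down to $\varepsilon^2$, even if its data distribution is chosen with full knowledge of the MDP.
\end{remark}

\subsection{Overview of the Proof Technique}

For the upper bound, the first-order condition for $\nu_A$ bounds a weighted sum of the matrices $\Jb_{\nu_A}(y)^{-1}\bSigma_0\Jb_{\nu_A}(y)^{-1}$ in every feature direction. Together with \eqref{eq:gopt}, this controls the \emph{second} moment of the leverage. Cauchy--Schwarz then turns the one-step variance into $d$ times the root of a fourth moment. The fourth moment is at most $H^2$ times the variance, and the law of total variance gives $H^{5/2}$ over an episode. The second design $\nu_D$ absorbs the error of the pilot, so that the crude accuracy $\eta=\Gamma/H$ is enough.

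For the lower bound, consider $n$ next states and $n$ actions, where action $y$ leads to state $y$ with probability only $1/H$. The $y$-th target policy repeats action $y$ and loses all future reward on reaching state $y$. A query of action $y$ carries information of order $H$ about this hazard, but the collector must divide such queries among $n$ candidates. Any other query typically reaches $y$ with probability about $1/n$, and so carries information of order $n$. The average information $H/n+n$ is smallest at $n=\sqrt H$, where it falls short of $H$ by a factor $\sqrt H$. A three-dimensional torus realizes this pattern with seven features.

\section{Related Work}

\textbf{Off-policy evaluation.}
For a given data distribution, sharp error bounds are known in tabular MDPs \citep{yin2020} and, for least squares, in linear MDPs \citep{duan2020}. Recent work extends them to weaker assumptions \citep{amortila2026,li2026}. Variance weighting was brought to linear OPE by \citet{min2021}. \citet{xie2023} derived the semiparametric efficiency bound of linear MDPs and an estimator that attains it. Our weights $1/w(x,y)$ approximate the usual likelihood weights on which such efficiency theory rests, and we claim no novelty for them. None of these works optimizes the data. The lower bound of \citet{duan2020}, for example, concerns a fixed behavior policy and does not exclude a better one.

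\citet{xi2026} separate i.i.d.\ offline data from generative access by a factor $H$ under general function approximation, by hiding variances in states that are rarely seen twice. Our proof of Theorem~\ref{thm:limits}(b) treats repeated states in a similar way. Their separation disappears with a simulator, whereas all our lower bounds allow one.

\paragraph{Data collection and optimal design.}
Behavior policies have been optimized for one known target \citep{hanna2017,mukherjee2024} and for several known targets in tabular MDPs \citep{dann2023,chen2024}. G-optimal designs are a standard tool for planning with linear features \citep{lattimore2020}. The closest result is due to \citet{kitamura2023}, who reach $\tilde O(d^2H^3/\varepsilon^2)$ for planning in discounted linear MDPs. They apply the Kiefer--Wolfowitz theorem to features rescaled by the standard deviation of \emph{one} value function. Theorem~\ref{thm:design} serves all value functions with one design, and Theorem~\ref{thm:lower} shows that the resulting loss cannot be avoided. The criteria in \eqref{eq:programs} are compound A- and D-criteria, whose optimality conditions are classical \citep{kiefer1974,lauter1974}. To our knowledge, the bound \eqref{eq:L4} and the exponent $7/2$ are new.

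\section{Conclusion and Future Work}

We determined what the best dataset can achieve for OPE in linear MDPs at small error. The horizon exponent is $7/2$, strictly between the tabular exponent and that of least squares, and variance weighting alone does not reach it.

Several questions remain. The exponent moves from $7/2$ to $4$ as $S$ grows from about $H^{3/2}/(d\varepsilon^2)$ to $d^2H^5/\varepsilon^2$, and we have not found the rate inside this window. Our algorithm queries arbitrary state-action pairs, so collection by trajectories alone is a separate problem. It would also be interesting to find an analogue of \eqref{eq:L4} for nonlinear function classes.

\appendix

\section{Proof of the Design Theorem}\label{app:design}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Let $\Psi(\nu)=\sum_y\tr(\bSigma_0\Jb_\nu(y)^{-1})$, with $\Psi(\nu)=\infty$ if the support of $\nu$ does not span $\RR^d$. Since $\bSigma_0\succ0$, the function $\Psi$ is lower semicontinuous on the simplex. It is finite at $\nu_0$, so it has a minimizer $\nu_A$. Write $\Jb(y)=\Jb_{\nu_A}(y)$.

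\emph{Step 1: the optimal value.} Let $\mathbf A(y)=\sum_x\nu_0(x)w(x,y)\bphi(x)\bphi(x)^\top$. The block matrix
\[
\begin{pmatrix}\Jb_{\nu_0}(y)&\bSigma_0\\ \bSigma_0&\mathbf A(y)\end{pmatrix}
\]
is the second moment under $\nu_0$ of the vector $(\bphi/\sqrt w,\sqrt w\,\bphi)$, so it is positive semidefinite. Its Schur complement gives $\bSigma_0\Jb_{\nu_0}(y)^{-1}\bSigma_0\preceq\mathbf A(y)$. Therefore
\[
\Psi(\nu_A)\le\Psi(\nu_0)\le\sum_y\tr\big(\bSigma_0^{-1}\mathbf A(y)\big)=\sum_x\nu_0(x)\|\bphi(x)\|^2_{\bSigma_0^{-1}}\sum_yw(x,y)\le Wd .
\]

\emph{Step 2: the first-order condition.} Move $\nu_A$ toward the point mass at $x$. The derivative of $\Psi$ in this direction is nonnegative, which reads
\begin{equation}\label{eq:foc}
\sum_y\frac{\bphi(x)^\top\Jb(y)^{-1}\bSigma_0\Jb(y)^{-1}\bphi(x)}{w(x,y)}\le\Psi(\nu_A)\le Wd .
\end{equation}

\emph{Step 3: the second moment of the leverage.} Apply Cauchy--Schwarz to the vectors $\bSigma_0^{-1/2}\bphi(x)$ and $\bSigma_0^{1/2}\Jb(y)^{-1}\bphi(x)$. By \eqref{eq:gopt},
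\[
\big(\bphi(x)^\top\Jb(y)^{-1}\bphi(x)\big)^2\le d\cdot\bphi(x)^\top\Jb(y)^{-1}\bSigma_0\Jb(y)^{-1}\bphi(x).
\]
Divide by $w(x,y)$, sum over $y$, and use \eqref{eq:foc}. This proves the first claim. For $w=\PP$ we have $W=1$, and the left side of \eqref{eq:L4} is $\sum_y\PP(y|x)\ell_{\nu_A}(x,y)f(y)^2$. A second use of Cauchy--Schwarz gives \eqref{eq:L4}.
\end{proof}

\begin{lemma}\label{lem:mixed}
If $\sum_yw(x,y)\le2$ for all $x$, then $\ell=\ell_\nu$ for $\nu=(\nu_A+\nu_D)/2$ satisfies, for all $x$,
\[
\sum_yw(x,y)\ell(x,y)^2\le8d^2,\quad\sum_yw(x,y)\ell(x,y)\le4d,\quad\sum_y\rho(y)\ell(x,y)\le2d,\quad\max_y\ell(x,y)\le4dS .
\]
\end{lemma}
\begin{proof}
The minimizer $\nu_D$ exists by the same semicontinuity argument. Its first-order condition in the direction of $x$ is $\sum_y\rho(y)\ell_{\nu_D}(x,y)\le d$. Since $\Jb_\nu\succeq\Jb_{\nu_A}/2$ and $\Jb_\nu\succeq\Jb_{\nu_D}/2$, we have $\ell\le2\min\{\ell_{\nu_A},\ell_{\nu_D}\}$. This and Theorem~\ref{thm:design} give the first and third bounds. The second follows from the first by Cauchy--Schwarz, and the fourth from the third because $\rho\ge1/(2S)$.
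\end{proof}

\section{Proof of the OPE Error Bound}

\subsection{Step 1: The Pilot Weights}

\begin{lemma}\label{lem:pilot}
With probability at least $1-\delta$, for all $h,x,y$,
\begin{equation}\label{eq:envelope}
\PP_h(y|x)\le w_h(x,y)\le\PP_h(y|x)+\eta\rho_h(y).
\end{equation}
\end{lemma}
\begin{proof}
Let $L=\log(4dSH/\delta)$. Fix $h$ and $y$, and put $\bpsi(x)=\bSigma_0^{-1/2}\bphi(x)$ and $\rho_0=\sum_x\nu_0(x)\PP(y|x)$. By Assumption~\ref{ass:linear},
\[
\tilde\PP(y|x)-\PP(y|x)=\langle\bpsi(x),\zb\rangle,\qquad\zb=\sum_{x'}\nu_0(x')\bpsi(x')\big(\bar\PP(y|x')-\PP(y|x')\big).
\]
Each coordinate $z_j$ is a sum of independent centered terms bounded by $\sqrt d/n_0$. Its variance is at most $u_j/n_0$, where $u_j=\sum_{x'}\nu_0(x')\psi_j(x')^2\PP(y|x')$, and $\sum_ju_j\le d\rho_0$.

Apply Lemma~\ref{lem:bernstein} to each $z_j$ and to $\hat\rho_0=\sum_x\nu_0(x)\bar\PP(y|x)$. A union bound over all $h$ and $y$ costs $2(d+1)SHe^{-L}\le\delta$. On the remaining event $\|\zb\|_2\le\sqrt{2d\rho_0L/n_0}+dL/n_0$. Hence both $\max_x|\tilde\PP(y|x)-\PP(y|x)|$ and $|\hat\rho_0-\rho_0|$ are at most
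\[
d\sqrt{\frac{2\rho_0L}{n_0}}+\frac{d^{3/2}L}{n_0}\le\frac\eta4\sqrt{\frac{\rho_0}S}+\frac\eta{32S}\le\frac{5\eta}{32}\Big(\rho_0+\frac1S\Big).
\]
It follows that $2\rho(y)=\hat\rho_0+1/S\ge\frac{27}{32}(\rho_0+1/S)$. So $|\tilde\PP(y|x)-\PP(y|x)|\le\frac{10}{27}\eta\rho(y)\le\eta\rho(y)/2$. Taking the positive part of $\tilde\PP$ does not increase this error, and \eqref{eq:envelope} follows.
\end{proof}

\subsection{Step 2: The One-Step Variance}

We now condition on Round~1 and assume \eqref{eq:envelope}. Then $\sum_yw(x,y)\le2$, so Lemma~\ref{lem:mixed} applies. With $[qg](x)=\sum_yq(y|x)g(y)$, define the positive semidefinite quadratic form
\[
Q_x(g)=\sum_yw(x,y)\ell(x,y)\big(g(y)-[qg](x)\big)^2 .
\]

\begin{lemma}\label{lem:onestep}
For every $x$ and every fixed $g:\cS\to\RR$:
\begin{enumerate}[label=(\roman*)]
\item $\EE[\hat\PP g](x)=[\PP g](x)$ and $\Var([\hat\PP g](x))\le Q_x(g)/K$.
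\item $Q_x(g)\le\sum_yb_x(y)g(y)^2$, where $b_x\ge0$ does not depend on $g$ and $\sum_yb_x(y)\le16d$.
\item If $0\le g\le H$, then $Q_x(g)\le8d\min\{\sqrt{[\MM g](x)},\,S[\VV g](x)\}+12d\eta H^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\EE\check\PP(y|x')=\langle\bphi(x'),\bmu(y)\rangle$, we have $\EE\hat\bmu(y)=\bmu(y)$. Hence $\hat\PP$ is unbiased. With $f=g-[qg](x)$, formula \eqref{eq:est} gives
\[
[\hat\PP g](x)=[qg](x)+\sum_{x'}\nu(x')\sum_y\check\PP(y|x')\,f(y)\,\frac{\bphi(x)^\top\Jb_\nu(y)^{-1}\bphi(x')}{w(x',y)} .
\]
The inner sum is an average of at least $K\nu(x')$ independent terms. Bound the variance of each by its second moment, and use $\PP\le w$:
\[
\Var([\hat\PP g](x))\le\frac1K\sum_yf(y)^2\sum_{x'}\nu(x')\frac{\big(\bphi(x)^\top\Jb_\nu(y)^{-1}\bphi(x')\big)^2}{w(x',y)}
=\frac1K\sum_yf(y)^2\,\bphi(x)^\top\Jb_\nu(y)^{-1}\bphi(x).
\]
The right side is $Q_x(g)/K$.

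(ii) We have $(g(y)-[qg](x))^2\le2g(y)^2+2[qg^2](x)$. So we may take $b_x(y)=2w(x,y)\ell(x,y)+8d\,q(y|x)$.

(iii) By \eqref{eq:envelope}, $q(\cdot|x)$ is a mixture that gives weight at least $1-\eta$ to $\PP(\cdot|x)$. Thus $|[qg](x)-[\PP g](x)|\le\eta H$. Put $f=g-[\PP g](x)$, so that $|f|\le H$. Suppressing the arguments $(x,y)$, Lemma~\ref{lem:mixed} and \eqref{eq:envelope} give
\[
Q_x(g)\le2\sum_yw\ell f^2+8d\eta^2H^2\le2\sum_y\PP\ell f^2+2\eta H^2\sum_y\rho\ell+8d\eta^2H^2\le2\sum_y\PP\ell f^2+12d\eta H^2 .
\]
By Cauchy--Schwarz and $\PP\le w$, the last sum is at most $\sqrt8\,d\sqrt{[\MM g](x)}$. Since $\ell\le4dS$, it is also at most $4dS[\VV g](x)$.
\end{proof}

\subsection{Step 3: Recursion}

The next lemma uses the standard backward error decomposition, as in \citep{duan2020,min2021}.

\begin{lemma}\label{lem:recursion}
Let $\hat\PP_1,\dots,\hat\PP_H$ be independent signed kernels, each taking finitely many values, with $\EE\hat\PP_h=\PP_h$. Suppose that for all $h,x,g$,
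\[
K\Var([\hat\PP_hg](x))\le Q_{h,x}(g)\le\sum_yb_{h,x}(y)g(y)^2,
\]
where $Q_{h,x}$ is a positive semidefinite quadratic form, $b_{h,x}\ge0$ and $\sum_yb_{h,x}(y)\le B$. If $K\ge4BH$, then the plug-in estimate $\hat v_1^\pi$ is unbiased, and
\[
\EE(\hat v_1^\pi-v_1^\pi)^2\le\frac{4U}K,\qquad U=\max_{h,s}\EE_\pi\Big[\sum_{t=h}^HQ_{t,x_t}(V^\pi_{t+1})\,\Big|\,s_h=s\Big].
\]
\end{lemma}
\begin{proof}
Let $e_h=\hat V_h^\pi-V_h^\pi$ and $\mathcal E=\max_{h,s}\EE e_h(s)^2<\infty$. Fix $h$ and $s$, and let $p_t$ be the law of $x_t$ under $\pi$ and the true kernels, given $s_h=s$. Unrolling \eqref{eq:bellman} gives
\[
e_h(s)=\sum_{t=h}^HZ_t,\qquad Z_t=\sum_xp_t(x)\big[(\hat\PP_t-\PP_t)\hat V^\pi_{t+1}\big](x).
\]
The function $\hat V^\pi_{t+1}$ and the terms $Z_{t+1},\dots,Z_H$ are determined by $\hat\PP_{t+1},\dots,\hat\PP_H$. Given these kernels, $Z_t$ has mean zero. So the $Z_t$ are centered and orthogonal. By Jensen's inequality and $Q(g+g')\le2Q(g)+2Q(g')$,
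\[
\EE Z_t^2\le\frac1K\sum_xp_t(x)\,\EE Q_{t,x}(\hat V^\pi_{t+1})\le\frac2K\sum_xp_t(x)Q_{t,x}(V^\pi_{t+1})+\frac{2B\mathcal E}K .
\]
Summing over $t$ gives $\mathcal E\le2U/K+\mathcal E/2$. Finally, $\EE(\hat v_1^\pi-v_1^\pi)^2\le\mathcal E$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The query count follows from the support sizes of $\nu_0$ and $\nu_h$. On the event of Lemma~\ref{lem:pilot}, Lemma~\ref{lem:onestep} lets us apply Lemma~\ref{lem:recursion} with $B=16d$ and $U\le12d(\mathcal T^\pi+\eta H^3)$. This is the stated error bound.

To bound $\mathcal T^\pi$, condition on $s_h=s$. The centered return is the sum of the martingale differences due to the actions and of the martingale differences $V^\pi_{t+1}(s_{t+1})-[\PP_tV^\pi_{t+1}](x_t)$. The return lies in $[0,H]$, so $\EE_\pi\sum_t[\VV_tV^\pi_{t+1}](x_t)\le H^2/4$. This gives $\mathcal T^\pi\le SH^2/4$. Also $\MM_tV^\pi_{t+1}\le H^2\,\VV_tV^\pi_{t+1}$, so Cauchy--Schwarz gives $\mathcal T^\pi\le H\sqrt{H\cdot H^2/4}=H^{5/2}/2$.
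\end{proof}

\section{Proof of the Lower Bound and the Minimax Rate}

\subsection{A Testing Lemma}

All our hard instances have the following form. There are \emph{live} states and one absorbing state $\bot$. At a live state the agent either plays an ordinary action, which earns reward $1$ and leads to a live state, or it \emph{quits}. Quitting, and any action at $\bot$, earns $0$ and leads to $\bot$. These pairs have the last standard basis vector as their feature, and that coordinate is zero for all other pairs. The initial state is live, and the kernels are the same at all stages.

Each target policy plays one fixed action at stage $1$. It repeats that action until it reaches a \emph{bad} state, where it quits. If each step leads to a bad state with probability $p$, its value is
\[
v(p)=\sum_{t=0}^{H-1}(1-p)^t .
\]
Unused states can be added as unreachable copies of $\bot$, and unused coordinates as zeros.

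\begin{lemma}\label{lem:test}
Let $H\ge8$, $\varepsilon\le H/60$ and $\Delta=60\varepsilon/H^2$. Let $p_0=1/H$ and $p_0+\Delta(1-p_0)\le p_1\le2/H$. Suppose that under each of two laws $P_0,P_1$, an estimate is within $\varepsilon$ of $v(p_0)$, respectively $v(p_1)$, with probability at least $2/3$. Then $\KL(P_0\|P_1)\ge2/9$.
\end{lemma}
\begin{proof}
For $p\le2/H$ we have $-v'(p)\ge(1-2/H)^{H-2}H(H-1)/2\ge H(H-1)/(2e^2)$. So
\[
v(p_0)-v(p_1)\ge\frac{\Delta(H-1)^2}{2e^2}\ge\frac{\Delta H^2}{20}=3\varepsilon .
\]
The two success events are thus disjoint, and the total variation distance is at least $1/3$. Pinsker's inequality completes the proof.
\end{proof}

\subsection{The Torus Instance}

Let $R\ge2$ be an integer with $n=R^3\le\sqrt H$. The live states are the points of $Y=(\mathbb Z/R\mathbb Z)^3$. For $y\in Y$ let
\[
\ub_y=\frac1{\sqrt3}\Big(\cos\frac{2\pi y_l}R,\ \sin\frac{2\pi y_l}R\Big)_{l=1,2,3}\in\RR^6 .
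\]
These are unit vectors, and they sum to zero. The ordinary actions are the pairs $(j,z)\in[k]\times Y$. The feature space is $\RR^{7k+1}$. The feature of $(j,z)$ equals $(1,\ub_z)$ in the $j$-th block of seven coordinates, and zero elsewhere. The reward is the sum of the first coordinates of the blocks. The base kernel is
\[
\PP(y|j,z)=\frac1n\Big(1-\big(1-\tfrac nH\big)\langle\ub_z,\ub_y\rangle\Big).
\]
It is linear in the features and sums to one over $y$. It is at least $1/H$, with equality at $y=z$.

\begin{lemma}\label{lem:torus}
For every action $(j,z)$, $\ \sum_y1/\PP(y|j,z)\le H+10n^2\le11H$.
\end{lemma}
\begin{proof}
By symmetry take $z=0$, and represent the coordinates of $y$ in $(-R/2,R/2]$. At most $24t^2+2\le26t^2$ points have $\|y\|_\infty=t$, for $1\le t\le R/2$. Since $1-\cos\alpha\ge2\alpha^2/\pi^2$ for $|\alpha|\le\pi$, each of them satisfies $1-\langle\ub_0,\ub_y\rangle\ge8t^2/(3R^2)$. Hence
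\[
\sum_{y\ne0}\frac1{1-\langle\ub_0,\ub_y\rangle}\le\frac R2\cdot\frac{78R^2}8\le5n .
\]
For $\beta\in[-1,1]$ we have $1-(1-n/H)\beta\ge(1-\beta)/2$. So the terms with $y\ne0$ contribute at most $10n^2$, and the term $y=0$ contributes $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $R=\lfloor\min\{m,S-1,\sqrt H\}^{1/3}\rfloor\ge2$ and $k=\min\{\lfloor(d-1)/7\rfloor,\lfloor m/n\rfloor\}\ge1$. Then $n\ge\min\{m,S-1,\sqrt H\}/8$, and so $c\min\{m,d\Gamma\}\le kn\le m$.

For $(j,y)\in[k]\times Y$, let $\pi_{j,y}$ be the policy that plays $(j,y)$ and regards $y$ as the only bad state. Let $\Pi$ consist of these $kn$ policies. Let $\Delta=60\varepsilon/H^2\le1/H$. Define the kernel $\PP^{j,y}$ to agree with $\PP$ outside block $j$, and inside it put
\[
\PP^{j,y}(y'|j,z)=(1-\Delta)\PP(y'|j,z)+\Delta\ind\{y'=y\} .
\]
This kernel is linear, because block $j$ contains a constant coordinate. The policy $\pi_{j,y}$ has value $v(1/H)$ under $\PP$ and value $v(1/H+\Delta(1-1/H))$ under $\PP^{j,y}$.

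Bounding KL divergence by $\chi^2$ divergence, and using $\PP^{j,y}\ge\PP/2$, we get
\[
\KL\big(\PP(\cdot|j,z)\,\|\,\PP^{j,y}(\cdot|j,z)\big)\le2\Delta^2\sum_{y'}\frac{(\ind\{y'=y\}-\PP(y'|j,z))^2}{\PP(y'|j,z)}\le\frac{2\Delta^2}{\PP(y|j,z)} .
\]
All other queries have the same law under the two kernels.

Let $P_0$ and $P_{j,y}$ be the laws of the query transcript under $\PP$ and $\PP^{j,y}$. Neither depends on the target policy. By the chain rule, $\KL(P_0\|P_{j,y})$ is the expected sum under $P_0$ of the divergences of the individual queries. Summing over $(j,y)$ and applying Lemma~\ref{lem:torus} to each query gives
\[
\sum_{j,y}\KL(P_0\|P_{j,y})\le22\Delta^2HN .
\]
Lemma~\ref{lem:test}, applied with target $\pi_{j,y}$, shows that each of the $kn$ summands is at least $2/9$. Therefore $N\ge kn/(99\Delta^2H)=c\,knH^3/\varepsilon^2$.
\end{proof}

\begin{remark}[Sharpness of \eqref{eq:L4}]\label{rem:sharp}
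For a tabular MDP with $d$ pairs and $f\equiv1$, the left side of \eqref{eq:L4} is $1/\nu(x)$. For every design this is at least $d$ at some $x$, so the constant is sharp.

For the exponent, take the ordinary actions of the torus instance with $k=1$, $R\ge3$ and $H=n^2$, so that $d=7$. Let $\nu$ be any design. By Lemma~\ref{lem:torus}, some $y$ has $\sum_x\nu(x)/\PP(y|x)\le11n$. Testing against the constant coordinate gives $\|\bphi(x)\|^2_{\Jb_\nu(y)^{-1}}\ge1/(11n)$ for all $x$. Take $x=(1,y)$ and $f=\ind\{\cdot=y\}$. Then $\|f\|^2_{L^\alpha(\PP(\cdot|x))}=n^{-4/\alpha}$. So for $\alpha<4$, the $L^\alpha$ version of \eqref{eq:L4} fails with any constant depending only on $d$ and $\alpha$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:multi}}

The lower bound in Theorem~\ref{thm:main} is Theorem~\ref{thm:lower} with $m=\lceil d\Gamma\rceil$. For the upper bound, run Algorithm~\ref{alg} with $\eta=\Gamma/H$, $\delta=1/10$ and $K=\lceil360d\Gamma H^2/\varepsilon^2\rceil+64dH$. On the good event of Round~1, the mean squared error is at most $72d\Gamma H^2/K\le\varepsilon^2/5$. By Chebyshev's inequality the failure probability is at most $1/10+1/5<1/3$. Since $\Gamma^2\le H$, the number of queries is within the stated bound.

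The lower bound in Corollary~\ref{cor:multi} is again Theorem~\ref{thm:lower}. For the upper bound there are two options. One can roll out each policy $O(H^2\varepsilon^{-2}\log m)$ times and use Hoeffding's inequality. Or one can repeat Round~2 independently $O(\log m)$ times and report, for each policy, the median of its estimates. In both cases a union bound over the $m$ policies completes the proof. \qed

\section{Proof of Theorem~\ref{thm:limits}}

Both parts use hypercube features. Let $D=d-2\ge24\log H$ and $p_0=1/H$. The ordinary actions are the vectors $a\in\{\pm1\}^D$, with feature $(1,a,0)$. The reward is the first coordinate. For $\theta\in\{\pm1\}^D$ put
\[
\beta(a,\theta)=\frac{\langle a,\theta\rangle}D,\qquad I(a,\theta)=\frac{\beta(a,\theta)^2}{1-(1-2p_0)^2\beta(a,\theta)^2}.
\]

\begin{lemma}\label{lem:cube}
For fixed $a$ and uniformly random $\theta$, $\ \EE I(a,\theta)\le6/D$.
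\end{lemma}
\begin{proof}
If $|\beta|\le1/2$, then $I\le4\beta^2/3$, and $\EE\beta^2=1/D$. Otherwise $I\le1/(4p_0(1-p_0))\le H/2$. By Hoeffding's inequality, the second case has probability at most $2e^{-D/8}$. Finally, $He^{-D/8}\le e^{-D/12}\le12/(eD)$, and $4/3+12/e<6$.
\end{proof}

\subsection{Variance-Weighted Regression}

The live states are $(i,b)\in[D]\times\{\pm1\}$, and
\[
\PP((i,b)|a)=\frac{1+(1-2p_0)\,b\,a_i}{2D}.
\]
The policy $\pi_\theta$ plays $\theta$ and regards $(i,b)$ as bad if $b\ne\theta_i$. Action $a$ leads to a bad state with probability $(1-(1-2p_0)\beta(a,\theta))/2$, which equals $p_0$ at $a=\theta$.

Fix $h\le H/2$. The function $V^{\pi_\theta}_{h+1}$ is zero on bad states. On the other live states it equals $\sum_{t<H-h}(1-p_0)^t\ge H/(2e)$. So at every live state,
\[
[\VV_hV^{\pi_\theta}_{h+1}](a)\ge\frac{H^2}{16e^2}\big(1-(1-2p_0)^2\beta(a,\theta)^2\big).
\]
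Let $I_h(\theta)$ be the mean of $I(a,\theta)$ under $\nu_h$, where pairs that lead to $\bot$ count as zero. The test vector $\zb=(0,\theta/D,0)$ satisfies
\[
\langle\vb_h^{\pi_\theta},\zb\rangle=(1-p_0)^{h-1}\ge\frac1e,\qquad\zb^\top\bLambda_h\zb\le\frac{16e^2I_h(\theta)}{H^2}.
\]
Hence $\|\vb_h^{\pi_\theta}\|^2_{\bLambda_h^{-1}}\ge H^2/(16e^4I_h(\theta))$. By Lemma~\ref{lem:cube}, some $\theta$ has $\sum_hK_hI_h(\theta)\le6N/D$. For this $\theta$, Cauchy--Schwarz gives
\[
\mathcal V^{\pi_\theta}\ge\frac{H^2}{16e^4}\sum_{h\le H/2}\frac1{K_hI_h(\theta)}\ge\frac{H^2}{16e^4}\cdot\frac{\lfloor H/2\rfloor^2D}{6N}\ge c\,\frac{dH^4}N .
\]
This proves part (a). \qed

\subsection{Large State Spaces}

\emph{Upper bound.} Use the least-squares kernel $\tilde\PP$ of \eqref{eq:pilot} with $n_0=K$, which is \texttt{FQI-OPE} on a G-optimal design. It is unbiased, and $K\Var([\tilde\PP g](x))$ is at most
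\[
Q_x(g)=\sum_{x'}\nu_0(x')\big(\bphi(x)^\top\bSigma_0^{-1}\bphi(x')\big)^2[\PP g^2](x').
\]
By \eqref{eq:gopt}, the coefficients of $g(y)^2$ in this form sum to at most $d$. Lemma~\ref{lem:recursion} applies with $B=d$ and $U\le dH^3$. Taking $K=\lceil12dH^3/\varepsilon^2\rceil\ge4dH$ and using Chebyshev's inequality gives $N^*\le H(K+d^2)$.

\emph{Lower bound: the instance.} Let $n=\lfloor(S-1)/2\rfloor$. The live states are $(y,b)\in[n]\times\{\pm1\}$. Draw hidden labels $(i_y,\omega_y)\in[D]\times\{\pm1\}$ and a vector $\theta\in\{\pm1\}^D$, all uniform and independent. For a parameter $p$, define the linear kernel
\[
\PP((y,b)|a)=\frac{1+(1-2p)\,b\,\omega_y\,a_{i_y}}{2n}.
\]
Put $\tau_y=\omega_y\theta_{i_y}$. The target policy plays $\theta$ and regards $(y,b)$ as bad if $b\ne\tau_y$. It is a function of $(\theta,\tau)$, and its value is $v(p)$ for all labels and all $\theta$. We compare $p=p_0$ with $p=p_1=p_0+\Delta$, where $\Delta=60\varepsilon/H^2$. A procedure that succeeds on every instance also succeeds under the two resulting mixtures.

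\emph{Lower bound: the divergence.} Draw in advance the first components $y_1,\dots,y_N$ of the answers. They are i.i.d.\ uniform whatever is queried, and $y_t$ is discarded if query $t$ leads to $\bot$. Call $t$ \emph{repeated} if $y_t=y_{t'}$ for some $t'\ne t$. Let $\mathcal G$ consist of $\theta$, $\tau$, the sequence $(y_t)$, the internal randomness of the procedure, and the labels $i_{y_t}$ for repeated $t$. The law of $\mathcal G$ does not depend on $p$. The output of the procedure is a function of $\mathcal G$ and the signs $b_1,\dots,b_N$ in the answers.

Note that $\theta$, $\tau$ and $(i_y)$ are independent and uniform. Condition on $\mathcal G$ and the earlier signs, and suppose query $t$ uses the ordinary action $a_t$. For $\pm1$ variables with means $\alpha_0$ and $\alpha_1$, the KL divergence is at most $(\alpha_0-\alpha_1)^2/(1-\alpha_1^2)$. There are two cases.
\begin{itemize}[leftmargin=*]
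\item If $t$ is not repeated, then $i_{y_t}$ is still uniform. So $b_t$ has mean $(1-2p)\tau_{y_t}\beta(a_t,\theta)$, and the divergence is at most $4\Delta^2I(a_t,\theta)$.
\item If $t$ is repeated, then $b_t$ has mean $\pm(1-2p)$, with a sign that does not depend on $p$. The divergence is at most $\Delta^2/(p_1(1-p_1))\le2H\Delta^2$.
\end{itemize}
Each $t$ is repeated with probability at most $N/n$. The answers are generated from the labels $(i_y,\omega_y)$ without reference to $\theta$, and the queries do not see the target policy. So $a_t$ is independent of $\theta$, and Lemma~\ref{lem:cube} applies. By the chain rule, the divergence between the two laws of $(\mathcal G,b_1,\dots,b_N)$ is at most
\[
\frac{24\Delta^2N}D+\frac{2H\Delta^2N^2}n .
\]
Let $N_0=D/(200\Delta^2)=DH^4/(720000\,\varepsilon^2)$. The assumption $S\ge d^2H^5/\varepsilon^2$ gives $n\ge HDN_0$. For $N\le N_0$ the divergence is therefore at most $26/200<2/9$, which contradicts Lemma~\ref{lem:test}. Hence $N^*>N_0$, and part (b) is proved. \qed

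\section{Auxiliary Lemmas}

\begin{theorem}[\citealp{kw1960}]\label{thm:kw}
For every finite set of vectors spanning $\RR^d$, there is a distribution $\nu_0$ on at most $d(d+1)/2$ of them such that $\bSigma_0=\EE_{\nu_0}[\bphi\bphi^\top]$ is invertible and $\bphi^\top\bSigma_0^{-1}\bphi\le d$ for every $\bphi$ in the set.
\end{theorem}

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
Let $X_1,\dots,X_n$ be independent and centered, with $|X_i|\le b$ and $\sum_i\Var X_i\le u$. For every $L>0$, with probability at least $1-2e^{-L}$, $\ |\sum_iX_i|\le\sqrt{2uL}+2bL/3$.
\end{lemma}

\end{document}
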